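# Singularity Degree and Lower Bounds for the Semismooth Newton Projection onto Spectrahedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection onto a spectrahedron can be computed by applying a regularized semismooth Newton method to the dual. Im, Jung, Torregrosa-Belén and Wolkowicz observed that this method is slow when strict feasibility fails. We show that, in the worst case, no choice of the regularization parameters repairs this. Let $e_k$ be the distance from the $k$-th primal iterate to the projection.

We first give a $4\times4$ instance of singularity degree two on which $\sum_k\sqrt{e_k}=\infty$, for every starting point, all regularization parameters, and all step lengths in $(0,1]$. We then give, for every $d$ at least an absolute constant $d_0$, an instance of order $d+2$ and singularity degree $d$. From suitable starting points, every run with unit steps whose primal iterates stay near the projection has $e_k=\Omega(k^{-2^{d_0-d}})$. This covers all parameter choices that keep the dual function at or below its initial value. A constant parameter achieves $e_k=O(k^{-2^{-d-2}})$ on every instance of singularity degree $d$. Thus the best-tuned unit-step descent method needs $\varepsilon^{-2^{d+O(1)}}$ iterations in the worst case.

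## 1 Introduction

When a semidefinite system is not strictly feasible, facial reduction, **FR**, regularizes it in finitely many steps [2]. The least number of steps is the *singularity degree*. It controls error bounds [13], and through them the convergence rate of first-order methods [5].

Im, Jung, Torregrosa-Belén and Wolkowicz [6] study a second-order method for the projection onto a spectrahedron. They relate singularity of its Jacobian to degeneracy. In their experiments a few iterations suffice with strict feasibility, while hundreds are needed without it. Their algorithm leaves the regularization parameter free, and their convergence guarantee requires a root with a nonsingular Jacobian. This leaves open whether a better choice of parameters would remove the slow behaviour. Failure of strict feasibility does not settle the question, since it is compatible with linear convergence; see Example 3.3.

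Our purpose is to prove lower bounds that hold for *all* choices of the regularization parameters, including choices made with full knowledge of the instance.

### 1.1 Projection Problem

We equip the space $\mathbb S^n$ of symmetric matrices with the trace inner product. Given $W\in\mathbb S^n$, a surjective linear map $\mathcal A:\mathbb S^n\to\mathbb R^m$ and $\mathbf b\in\mathbb R^m$, the best approximation problem is

$$X^*=\arg\min\{\tfrac12\|X-W\|^2: X\in\mathcal F\},\qquad \mathcal F=\{X\succeq0:\mathcal AX=\mathbf b\}\neq\emptyset .$$

Let $P$ be the projection onto the semidefinite cone, and put

$$X(y)=P(W+\mathcal A^*y),\qquad F(y)=\mathcal AX(y)-\mathbf b,\qquad \theta(y)=\tfrac12\|X(y)\|^2-\langle\mathbf b,y\rangle .$$

The dual function $\theta$ is convex, with gradient $F$. Let $J(y)$ be the generalized Jacobian of $F$ used in [6], recalled in Section 2.1. We write $\operatorname{err}(y)=\|X(y)-X^*\|$.

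**Definition 1.1.** A *run* is a sequence $y^{k+1}=y^k+\tau_k\Delta^k$, where $\tau_k\in(0,1]$, $\sigma_k\ge0$, and $\Delta^k$ is the least-norm solution of

$$(J(y^k)+\sigma_kI)\Delta^k=-F(y^k).\tag{1.1}$$

It is a *unit-step run* if every $\tau_k=1$. Its errors are $e_k=\operatorname{err}(y^k)$.

Algorithm 4.1 of [6] generates unit-step runs. So do the successful iterations of Euclidean trust-region and cubic regularization methods [9, 10], when the subproblems are solved exactly. A backtracking line search gives a general run.

We prove the following.

1. On a fixed instance of singularity degree two, no run converges linearly. More precisely, $\sum_k\sqrt{e_k}=\infty$ for every run (Theorem 4.1).
2. For each $d\ge d_0$ there are an instance of singularity degree $d$ and starting points of arbitrarily small error with the following property. Every unit-step run from these points that keeps $X(y^k)$ in a fixed neighbourhood of $X^*$ has $e_k=\Omega(k^{-2^{d_0-d}})$ (Theorem 5.1).
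3. The exponent in item 2 is sharp up to an absolute constant factor (Proposition 5.6).

The constant $d_0$ from our proof is large, and we have not optimized it.

#### 1.1.1 Related Results

The dual approach to the projection problem is developed by Malick [8]. Qi and Sun [12] prove quadratic convergence of the semismooth Newton method for the nearest correlation matrix. For degenerate *polyhedral* projections, Ding, Feng and Li [4] recover superlinear convergence by changing the dual representative of each iterate.

Drusvyatskiy, Li and Wolkowicz [5] bound the rate of alternating projections in terms of the singularity degree. Ochiai, Sekiguchi and Waki [11] show that this bound is attained in $\mathbb S^3$ with singularity degree two. Kang and Yang [7] construct regions where first-order conic methods stall. These results do not apply to Newton steps.

General lower bounds for second-order methods use a function tailored to the method and the accuracy [3], or a dimension that grows with the number of iterations [1]. Here one fixed semialgebraic function serves for all parameter choices and all accuracies. To our knowledge, no earlier lower bound relates the rate of a Newton method to the singularity degree.

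Two ingredients of the construction are classical. Our *chain* block is a variant of Sturm's example [13]. Our *gate* block exploits the fact that a step tangent to a curved constraint violates it to second order, as in the Maratos effect [10]. The main work is to show that no sequence of parameters can steer around the gate.

### 1.2 Outline

Section 2 contains the background. Section 3 introduces the instances. Section 4 treats singularity degree two. Section 5 proves the lower and upper bounds for large singularity degree. Concluding remarks are in Section 6.

## 2 Background

### 2.1 The Dual Function and the Jacobian

Let $W+\mathcal A^*y=U\operatorname{Diag}(\lambda)U^T$ be a spectral decomposition. Put

$$\Omega_{ij}=\frac{\max(\lambda_i,0)+\max(\lambda_j,0)}{|\lambda_i|+|\lambda_j|},\qquad \text{with } \tfrac00:=0 .$$

The Jacobian chosen in [6, Section 4.1] is

$$J(y)\Delta=\mathcal A\big(U(\Omega\circ H)U^T\big),\qquad H=U^T(\mathcal A^*\Delta)U .$$

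Hence $\langle\Delta,J\Delta\rangle=\sum_{i,j}\Omega_{ij}H_{ij}^2$ and $0\preceq J\preceq\|\mathcal A\|^2I$. For block diagonal data, $\mathcal AX(y)$ and $J$ are sums of contributions from the blocks. A nonsingular block contributes its ordinary derivative to $J$. A negative semidefinite block contributes nothing.

Let $\psi(X)=\langle W,X\rangle-\frac12\|X\|^2$ and $\theta^*=\psi(X^*)=\max_{\mathcal F}\psi$. The $1$-strongly concave function $X\mapsto\psi(X)+\langle y,\mathcal AX-\mathbf b\rangle$ attains its maximum $\theta(y)$ over $X\succeq0$ at $X(y)$. Therefore

$$\theta(y)=\psi(X(y))+\langle y,F(y)\rangle,\qquad \theta(y)-\theta^*\ge\tfrac12\operatorname{err}(y)^2 .\tag{2.1}$$

**Lemma 2.1.** If $\mathbf b=0$ and $\Delta$ solves (1.1) at $y$, then $\langle\Delta,J\Delta\rangle\le\|X(y)\|^2$.

*Proof.* Since $\Omega_{ii}=1$ when $\lambda_i>0$, we have
$$\langle\Delta,J\Delta\rangle\le-\langle F,\Delta\rangle=-\sum_{\lambda_i>0}\lambda_iH_{ii}\le\|X(y)\|\,\langle\Delta,J\Delta\rangle^{1/2}.\qquad\square$$

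### 2.2 Facial Reduction

An **FR** step finds $\lambda$ with $\langle\mathbf b,\lambda\rangle=0$ such that $\mathcal A^*\lambda$, compressed to the current face of the semidefinite cone, is nonzero and positive semidefinite. It then intersects the face with $(\mathcal A^*\lambda)^\perp$. The singularity degree $\operatorname{sd}(\mathcal F)$ is the least number of steps that reach the minimal face containing $\mathcal F$.

**Theorem 2.2** (Sturm [13]; see also [5]). If $\operatorname{sd}(\mathcal F)\le d$, then for each bounded set of matrices $X\succeq0$ there is $C$ such that $\operatorname{dist}(X,\mathcal F)\le C\|\mathcal AX-\mathbf b\|^{2^{-d}}$ on that set.

## 3 A Family of Spectrahedra

### 3.1 The Data

Let $0\le\ell<D$ be integers, and let $m=D+1$, $n=D+3$ and $\mathbf b=0$. We use the convention $y_0=1$ and the names

$$c=y_\ell,\qquad b=y_D,\qquad a=y_{D+1}.$$

The instance $\mathcal P(D,\ell)$ is defined by $W+\mathcal A^*y=\operatorname{blkdiag}(E(y),G(y))$, where

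$$E(y)=\begin{bmatrix}1&y_0&y_1&\cdots&y_{D-1}\\ y_0&-2y_1&&&\\ y_1&&-4y_2&&\\ \vdots&&&\ddots&\\ y_{D-1}&&&&-2^Dy_D\end{bmatrix},\qquad G(y)=\begin{bmatrix}-c&b\\ b&-a\end{bmatrix}.$$

We call $E$ the *chain* and $G$ the *gate*. The data are integers, and $\mathcal A^*$ is injective.

**Proposition 3.1.** For $\mathcal P(D,\ell)$ we have $\operatorname{sd}(\mathcal F)=D+1$, $X^*=\operatorname{Diag}(1,0,\dots,0)$ and $\theta^*=\frac12$.

*Proof.* Index the rows by $0,\dots,D+2$. Suppose that $Z=\mathcal A^*\lambda\succeq0$. As $Z_{00}=0$, row $0$ vanishes, so $\lambda_1=\dots=\lambda_{D-1}=0$. Then $Z_{D+1,D+1}=0$, which forces $\lambda_D=0$. Thus the only possible first step deletes the index $D+2$.

Now suppose that the chain indices $0,\dots,i$ remain, with $1\le i\le D$. The $\lambda_j$ with $j>i$ no longer occur, and row $0$ again forces $\lambda_1=\dots=\lambda_{i-1}=0$. So the only possible step has $\lambda_i<0$. It deletes the index $i$, together with $D+1$ if $i=\ell$.

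After $D+1$ steps only the index $0$ remains, together with $D+1$ if $\ell=0$. All constraints vanish on this face. The compression of $W$ to it is $[1]$ or $\operatorname{Diag}(1,-1)$, which gives $X^*$. $\square$

In particular,

$$E(y)\preceq(1+\operatorname{err}(y))I,\qquad G(y)\preceq\operatorname{err}(y)\,I.\tag{3.1}$$

### 3.2 The Chain

Write $y_j=t^{2^j-1}r_j$ for $0\le j\le D$, so that $r_0=1$. Put

$$T_j=2^{-j}r_{j-1}^2/r_j,\qquad f(r)=\sum_{j=1}^DT_j,\qquad T_{D+1}=0 .$$

For a direction $\Delta$, put $x_0=0$, $x_j=\Delta_j/y_j$ and $\delta_j=x_j-x_{j-1}$ for $1\le j\le D$. Constants in $O_D(\cdot)$ depend only on $D$.

**Lemma 3.2.** Let $r\in[\frac12,2]^D$ and let $t$ be large. Then $E(y)$ has $D$ negative eigenvalues and one positive eigenvalue $\Lambda=1+f(r)/t+O_D(t^{-2})$. The chain contributes

$$\tfrac2t\sum_{j=1}^D T_j\delta_j^2+O_D(\|x\|^2/t^2)$$

to $\langle\Delta,J\Delta\rangle$. For $1\le j\le D$, it contributes

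$$-T_j(1-2\delta_j)+2T_{j+1}(1-\delta_{j+1})+O_D\big((1+\|x\|)/t\big)$$

to $t\,y_j(F+J\Delta)_j$.

*Proof.* The signs of the eigenvalues follow from interlacing and $E_{00}=1$. A Schur complement gives $\Lambda=1+\sum_jy_{j-1}^2/(\Lambda+2^jy_j)$. For $\xi=t(\Lambda-1)$ this reads

$$\xi=\sum_{j=1}^D\frac{r_{j-1}^2}{2^jr_j+(1+\xi/t)\,t^{1-2^j}} .$$

The right side is smooth in $(1/t,r,\xi)$ and equals $f(r)$ at $1/t=0$. By the implicit function theorem, $\xi=f(r)+O_D(1/t)$, together with its first two derivatives in $r$. The same then holds for $t(\Lambda^2-1)/2$. The chain contributes $\Lambda^2/2$ to $\theta$, so the formulas follow by differentiating $f$ twice. $\square$

**Example 3.3** (Linear convergence without strict feasibility). Take $D=1$ and omit the gate. The singularity degree is one, and $F$ has no root. For large $y_1$ and $\sigma=0$, Lemma 3.2 gives $x_1=\frac12+o(1)$. Hence unit steps increase $y_1$ geometrically. Since $\theta-\theta^*=O(1/y_1)$, the errors converge R-linearly by (2.1).

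### 3.3 The Gate

Let $a,b,c>0$ and $g=\lambda_{\max}(G(y))$. The gate is *active* if $g>0$, equivalently if $b^2>ac$. For a direction $\Delta$, let $\alpha,\beta,\gamma$ be the relative changes of $a,b,c$. Thus $\alpha=\Delta_{D+1}/a$, $\beta=x_D$ and $\gamma=x_\ell$.

If the gate is inactive, then $F_{D+1}$ and the last row and column of $J$ vanish. The least-norm solution of (1.1) then has $\alpha=0$.

If the gate is active, a dot denotes the derivative along $\Delta$, and we put

$$z=\frac b{a+g},\quad \kappa=c+g,\quad \nu=\frac g{1+z^2},\quad \nu^+=\nu+\dot\nu,\quad \zeta=\frac{\dot z}z,\quad \tilde\alpha=\frac{a\alpha}{a+g}.$$

The characteristic equation of $G$ gives $\kappa=bz=(a+g)z^2$.

**Lemma 3.4.** Suppose that the gate is active.

(i) We have
$$(1+z^2)\dot g=\kappa(2\beta-\tilde\alpha)-c\gamma,\qquad \zeta=\beta-\tilde\alpha-\frac{\dot g}{a+g},\qquad g+\dot g=(1+z^2)\nu^++2\nu z^2\zeta .$$

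(ii) The gate contributes $-z^2(\nu^++2\nu\zeta)$, $2z(\nu^++\nu\zeta)$ and $-\nu^+$ to the rows of $F+J\Delta$ that belong to $a$, $b$ and (if $\ell\ge1$) $c$, respectively. It contributes at least $\dot g^2$ to $\langle\Delta,J\Delta\rangle$.

(iii) If $z\le1$, $\varepsilon\ge0$ and $G(y+\tau\Delta)\preceq\varepsilon I$, then for all $|\rho|\le1$,
$$\kappa\big[2\tau(\beta-\tilde\alpha)\rho-(1+\tau\tilde\alpha)\rho^2\big]+\tau(1+z^2)\dot g\le5\varepsilon .\tag{3.2}$$

*Proof.* The matrix $G$ is nonsingular, and $(1,z)$ is an eigenvector for its only positive eigenvalue $g$. The first identity in (i) is the formula for the derivative of a simple eigenvalue. The other two follow by differentiating $z=b/(a+g)$ and $g=(1+z^2)\nu$. Next,

$$P(G)=\nu\begin{bmatrix}1&z\\z&z^2\end{bmatrix}\quad\text{has linearization}\quad\begin{bmatrix}\nu^+&z(\nu^++\nu\zeta)\\z(\nu^++\nu\zeta)&z^2(\nu^++2\nu\zeta)\end{bmatrix}.$$

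This gives the three contributions in (ii). The last claim of (ii) holds because $\dot g$ is a diagonal entry of $H$ with weight $\Omega_{ii}=1$.

For (iii), take the vector $\mathbf v=(1,z(1+\rho))$, which has $\|\mathbf v\|^2\le5$. Then
$$\mathbf v^TG\mathbf v=g\|\mathbf v\|^2-\kappa\rho^2,\qquad \mathbf v^T\dot G\mathbf v=(1+z^2)\dot g+2\kappa\beta\rho-\kappa\tilde\alpha(2\rho+\rho^2).$$
Substitute into $\mathbf v^T(G+\tau\dot G)\mathbf v\le5\varepsilon$ and use $g>0$. $\square$

## 4 Sublinear Convergence for Singularity Degree Two

The instance $\mathcal P(1,0)$ is

$$W+\mathcal A^*y=\operatorname{blkdiag}\left(\begin{bmatrix}1&1\\1&-2b\end{bmatrix},\begin{bmatrix}-1&b\\b&-a\end{bmatrix}\right),\qquad y=(b,a).$$

**Theorem 4.1.** Every run on $\mathcal P(1,0)$, from any starting point, satisfies $\sum_k\sqrt{e_k}=\infty$. In particular, no run converges R-linearly, and no run has $e_k=O(k^{-2-\varepsilon})$ for any $\varepsilon>0$.

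*Proof.* Suppose that the sum is finite. We consider only $k$ so large that $e_k\le1/128$. Taking determinants in (3.1) gives

$$e_k(1+e_k+2b_k)\ge1,\qquad (1+e_k)(a_k+e_k)\ge b_k^2 .$$

Hence $e_k>0$, $b_k\ge1/(3e_k)$ and $a_k\ge1/(10e_k^2)\to\infty$. We claim that

$$a_{k+1}\le a_k(1+30\rho),\qquad\text{where }\rho=\sqrt{e_k+e_{k+1}}\le\tfrac18 .\tag{4.1}$$

Since the numbers $\rho$ are summable over $k$, (4.1) implies that $a_k$ is bounded. This is a contradiction.

To prove (4.1), we drop the index $k$ and assume $\alpha>0$. Then the gate is active, with $g\le\rho^2$, $\kappa=1+g$, $\gamma=0$ and $z=\kappa/b\le1$. By Lemma 3.4(ii), the last row of (1.1) is

$$z^2(\nu^++2\nu\zeta)=\sigma a\alpha\ge0 .$$

So $\nu^+\ge-2\nu\zeta$, and Lemma 3.4(i) gives

$$g+\dot g\ge-2\nu\zeta=-2\nu(\beta-\tilde\alpha)+\frac{2\nu}{a+g}\,\dot g .$$

Since $\nu\le g$ and $2\nu/(a+g)\le\frac12$, it follows that $-\dot g\le2g+4g|\beta-\tilde\alpha|$.

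Put $\omega=\tau|\beta-\tilde\alpha|$ and $A=\tau\tilde\alpha>0$. Then $-\tau(1+z^2)\dot g\le4\rho^2+8\rho^2\omega$. Apply (3.2) with $\varepsilon=\rho^2$ at the two points $\pm\rho$. As $\kappa\ge1$, we get

$$2\omega\rho-(1+A)\rho^2\le9\rho^2+8\rho^2\omega,\qquad\text{and so}\qquad \omega\le(10+A)\rho .$$

At the point $0$, (3.2) and Lemma 3.4(i) give $\tau(2\beta-\tilde\alpha)\le5\rho^2$. Therefore

$$A=\tau(2\beta-\tilde\alpha)-2\tau(\beta-\tilde\alpha)\le5\rho^2+2(10+A)\rho .$$

This yields $A\le28\rho$. Finally $\tau\alpha=A(1+g/a)\le30\rho$, which is (4.1). $\square$

## 5 Dependence on the Singularity Degree

**Theorem 5.1.** There is an absolute constant $d_0$ such that the following holds for every $d\ge d_0$. There are an instance with $n=d+2$, $m=d$ and $\operatorname{sd}(\mathcal F)=d$, a number $\varepsilon_d>0$, and starting points $y^0$ with $\operatorname{err}(y^0)$ arbitrarily small, for which:

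(i) every unit-step run from $y^0$ with $e_k\le\varepsilon_d$ for all $k$ satisfies
$$e_k\ge C^{-1}(k+1)^{-2^{d_0-d}}\qquad\text{for all }k,$$
where $C$ depends only on $d$ and $y^0$;

(ii) the hypothesis $e_k\le\varepsilon_d$ holds whenever $\theta(y^k)\le\theta(y^0)$.

Replacing $W$ by $W+\mathcal A^*y^0$ moves the starting point to the origin without changing $X^*$ or the primal iterates.

The plan is as follows. We show that the iterates cannot leave a thin region in which $a/b$ determines a lower bound on the error. In that region, the gate lets $a/b$ grow only by a factor $1+O(c^{-1/2})$ per step.

### 5.1 A Region for the Iterates

Let $\eta\in(0,10^{-3}]$ be a small absolute constant, fixed in the proof of Lemma 5.4. Let $K$ be the least integer with $(3/4)^K\le\eta^2$, and put $d_0=K+3$. For $d\ge d_0$ we use $\mathcal P(D,\ell)$ with $D=d-1$ and $\ell=D-K\ge2$.

Define the weights and the difference operator

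$$w_j=(2/3)^{D-j},\qquad \mathcal Lu_j=3u_j-2u_{j-1}-u_{j+1}\quad(1\le j<D).$$

Then $\mathcal Lw_j=w_j/6$, the sequence $2^j-1$ is annihilated by $\mathcal L$, and $2^{-K}\le\eta^2w_\ell$.

For $y$ with positive entries, put

$$t=b^{1/(2^D-1)},\qquad u_j=\log\big(y_j/t^{2^j-1}\big),\qquad h=b^2/a .$$

Note that $u_0=u_D=0$, and that the gate is active exactly when $h>c$. Let

$$c_\pm(t)=\exp(\pm\eta w_\ell)\,t^{2^\ell-1},\qquad \mu(t)=2^{-D}t^{-2^\ell},\qquad h_\pm(t)=c_\pm(t)\pm7\mu(t).$$

The region is

$$\mathcal V=\{y\in\mathbb R^{D+1}_{++}:\ |u_j|\le\eta w_j\ (0\le j\le D),\quad h_-(t)\le h\le h_+(t)\}.$$

For $j=\ell$, the first condition says that $c_-(t)\le c\le c_+(t)$.

In Lemmas 5.2–5.4 we assume that $y\in\mathcal V$, that $t$ is large in terms of $D$, and that $y'=y+\Delta$ is a unit step with

$$\operatorname{err}(y)\le1,\qquad \operatorname{err}(y')\le1 .$$

Primes refer to $y'$. Constants in $O(\cdot)$ are absolute, and in particular independent of $\eta$. The notation $o(\cdot)$ refers to $t\to\infty$ for fixed $D$, uniformly in $y$ and in $\sigma\ge0$. We use repeatedly that

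$$t^3=O(c),\qquad c^{10}\le b\le a,\qquad 1/\mu=O_D(tc).\tag{5.1}$$

With $T_j$ as in Section 3.2, put

$$q_j=\frac{2T_{j+1}}{T_j}=\exp(\mathcal Lu_j),\qquad s_j=\frac{t\sigma y_j^2}{T_j},\qquad s_a=\frac{t\sigma a^2}{T_D}.$$

On $\mathcal V$ we have $|\mathcal Lu_j|\le6\eta w_j$, and so $|q_j-1|\le7\eta w_j$.

### 5.2 The Newton Equations

**Lemma 5.2.** There are numbers $p\in\mathbb R$, $\chi\ge0$ and $\pi\in[0,2\eta^2w_\ell]$, with $p=\chi=\alpha=0$ if the gate is inactive, such that

$$2\delta_j-q_j\delta_{j+1}+s_jx_j=1-q_j+\mathbf 1_{j=\ell}\,\pi p+o(1)\qquad(1\le j<D),\tag{5.2}$$
$$s_D\beta+s_a\alpha+p=1-2\delta_D+o(1),\tag{5.3}$$
$$s_a\alpha=p+\chi(\beta-\alpha)+o(1).\tag{5.4}$$

Moreover,

$$s_a|\alpha|+s_D|\beta|=O_D(tc),\qquad s_j|\beta|=o(1)\quad(1\le j<D).\tag{5.5}$$

If the gate is active, then

$$|\alpha-\beta|\le4(1+|\alpha|)/\sqrt c,\qquad \alpha-\beta=o(1),\qquad \beta-\gamma=o(1),\tag{5.6}$$

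and, for some $\vartheta\in[\frac12,2]$,

$$v:=h(1+2\beta-\alpha)-c'=\vartheta p\mu+o(\mu).\tag{5.7}$$

*Proof.* Lemma 2.1 gives $\langle\Delta,J\Delta\rangle\le4$. By Lemma 3.2, $\|x\|=O_D(\sqrt t)$, so the error terms in the row formula of that lemma are $o(1)$. Multiply row $j\le D$ of (1.1) by $ty_j/T_j$. If the gate is inactive, this gives (5.2)–(5.4) with $p=\chi=\alpha=0$.

Now let the gate be active. Then $g\le1$, $|\dot g|\le2$ and $z^2=O(c/a)$. By Lemma 3.4(i),

$$\tilde\alpha=2\beta-\gamma+O_D(\sqrt t/c)=O_D(\sqrt t).$$

Inequality (3.2) with $\tau=\varepsilon=1$ and $\rho=\pm3/\sqrt\kappa$ gives $|\beta-\tilde\alpha|\le3(1+|\tilde\alpha|)/\sqrt c$. Together with $|\alpha-\tilde\alpha|\le|\alpha|/a$ and (5.1), this proves (5.6). Lemma 3.4(i) also gives

$$\zeta=\beta-\alpha+O_D(\sqrt t/a)=o(1),\qquad \nu^+=g+\dot g+O(c/a)=O(1).$$

Define

$$p=\frac{t\kappa\nu^+}{T_D},\qquad \chi=\frac{2t\kappa\nu}{T_D},\qquad \pi=\frac{cT_D}{\kappa T_\ell}\le2^{1-K}.$$

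Then $p,\chi=O_D(tc)$. By Lemma 3.4(ii), the gate adds $-\pi p$ to the scaled row $\ell$, and it adds $2p+\chi\zeta$ to the scaled row $D$. The last row of (1.1), multiplied by $ta/T_D$, is

$$s_a\alpha=\frac a{a+g}(p+\chi\zeta)=p+\chi\zeta+o(1).$$

Since $\chi\zeta=\chi(\beta-\alpha)+o(1)$ by (5.1), we obtain (5.2)–(5.4).

Next, $h=\kappa(1+g/a)=\kappa+O(c/a)$. Hence

$$v=g+\kappa(2\beta-\tilde\alpha)-c\gamma+O_D(c\sqrt t/a)=\nu^++o(\mu).$$

This is (5.7), because $T_D/(t\kappa)\in[\mu/2,2\mu]$.

Whether or not the gate is active, (5.3) and (5.4) give the first bound in (5.5). The second follows from $s_j/s_D=O_D(y_{D-1}^2/b^2)=O_D(1/(tb))$. $\square$

**Lemma 5.3.** We have $|x_j|\le50\eta w_j$ for all $j$. Moreover:

(a) if $p\ge3$, then $\beta<\min(0,\alpha)$;

(b) if $p\le-3$ or the gate is inactive, then $\beta>\max(0,\alpha)$.

*Proof.* We first show that

$$p\ge2+2|\delta_D|\ \Rightarrow\ \beta<\min(0,\alpha),\qquad p\le-2-2|\delta_D|\ \Rightarrow\ \beta>\max(0,\alpha).\tag{5.8}$$

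In the first case, (5.3) gives $s_D\beta+s_a\alpha<0$. If $\alpha\ge0$, this forces $\beta<0$. If $\alpha<0$, then (5.4) gives $\chi(\beta-\alpha)<0$, so $\beta<\alpha$. The second implication follows by reversing signs.

Let $R=\max_{1\le j\le D}|x_j|/w_j$, attained at $j$, and suppose that $R>50\eta$.

*Case $j=D$.* If the gate is active, then (5.6) gives $R=|\beta|\le Rw_\ell+o(1)$, which is impossible. So the gate is inactive.

If $\beta=-R$, then $\delta_D\le-R/3$. Hence $s_D\beta>0$ by (5.3), a contradiction. If $\beta=R$, then $G(y')\preceq I$ gives $b^2(1+R)^2\le(1+a)(1+c')$. Dividing by $b^2=ah$, we get

$$(1+R)^2\le(1+1/a)\,(c/h)\,(1+Rw_\ell+1/c)\le(1+\eta)(1+R).$$

This again contradicts $R>50\eta$.

*Case $j<D$.* Suppose that $x_j=Rw_j$; the other sign is symmetric. Then $\delta_j\ge Rw_j/3$ and $\delta_{j+1}\le Rw_j/2$. So the left side of (5.2) is at least $Rw_j/7$.

If $j=\ell$ and the gate is active, then $\beta=\gamma+o(1)>0$. By (5.8), $p<2+2|\delta_D|\le2+4R$. In every case, therefore, (5.2) gives

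$$R/7\le7\eta+2\eta^2(2+4R)+o(1).$$

This contradicts $R>50\eta$.

Thus $R\le50\eta$ and $|\delta_D|\le\frac1{10}$. The claims for $|p|\ge3$ follow from (5.8). If the gate is inactive, then $\alpha=0$, and (5.3) gives $\beta>0$. $\square$

### 5.3 Invariance of the Region

**Lemma 5.4.** If $\eta$ is a small enough absolute constant, then $y'\in\mathcal V$, $t'\ge t/2$, and

$$a'/b'\le(1+5/\sqrt c)\,a/b .\tag{5.9}$$

*Proof.* By Lemma 5.3 and (5.6), all relative changes are at most $51\eta$ in absolute value. Hence $y'$ is positive, $t'\ge t/2$, and $\mu'=\mu(t')\in[0.9\mu,1.1\mu]$. Inequality (5.9) follows from (5.6) if the gate is active, and from Lemma 5.3(b) otherwise.

*Step 1: two monotonicity facts.* We have $h'=h(1+\beta)^2/(1+\alpha)$. For large $t$, each of $c_\pm(t)$ and $h_\pm(t)$, divided by $b=t^{2^D-1}$, is a decreasing function of $t$.

If $p\ge3$, Lemma 5.3(a) gives $t'<t$ and $h'/b'<h/b$. In case (b) of that lemma both inequalities are reversed. Therefore

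$$p\ge3\ \Rightarrow\ h'\le h_+(t'),\qquad\quad p\le-3\text{ or gate inactive}\ \Rightarrow\ h'\ge h_-(t').\tag{5.10}$$

Also $(1+\beta)^2/(1+\alpha)\ge1+2\beta-\alpha$. So, when the gate is active,

$$h'\ge c'+v .\tag{5.11}$$

*Step 2: an equation for $u'$.* We have

$$u_j'=u_j+\log(1+x_j)-\frac{2^j-1}{2^D-1}\log(1+\beta).$$

Since $\mathcal Lx_j=2\delta_j-\delta_{j+1}$, Lemma 5.3 gives

$$\mathcal Lu_j'=\log q_j+2\delta_j-\delta_{j+1}+O(\eta^2w_j^2).$$

Both $\log q_j+1-q_j$ and $(q_j-1)\delta_{j+1}$ are $O(\eta^2w_j^2)$. Thus (5.2) yields

$$\mathcal Lu_j'=-s_jx_j+\mathbf 1_{j=\ell}\,\pi p+O(\eta^2w_j).\tag{5.12}$$

We now fix $\eta$ so small that, for large $t$, the last term is at most $\eta w_j/200$ in absolute value.

*Step 3: the bounds $|u_j'|\le\eta w_j$.* Suppose that $\max_ju_j'/w_j>\eta$, with the maximum attained at $j$. Then $1\le j<D$, and

$$\mathcal Lu_j'\ge(u_j'/w_j)\,\mathcal Lw_j>\eta w_j/6 .$$

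Since $u_j'>u_j$, we have $x_j\ge-|\beta|$. Hence $-s_jx_j\le o(1)$ by (5.5). Now (5.12) forces $j=\ell$ and $\pi p\ge\eta w_\ell/7$, so $p>20$. By (5.7), (5.10) and (5.11),

$$c'\le h'-v\le c_+(t')+7\mu'-10\mu+o(\mu)<c_+(t').$$

This contradicts $u'_\ell>\eta w_\ell$.

Suppose instead that $\min_ju_j'/w_j<-\eta$. The same argument shows that the minimum is attained at $j=\ell$ and that $p<-20$. Then the gate is active, $v<0$, and $\beta>\max(0,\alpha)$. Thus

$$c'=h(1+2\beta-\alpha)-v>h(1+\beta)>c(1+\beta).$$

So $c'/b'>c/b$ and $t'>t$. By Step 1, $c'>c_-(t')$, which is again a contradiction.

*Step 4: the bound $h'\ge h_-(t')$.* By (5.10), we may assume that the gate is active and $p>-3$. Then (5.7), (5.11) and Step 3 give

$$h'\ge c_-(t')-6\mu-o(\mu)\ge h_-(t').$$

*Step 5: the bound $h'\le h_+(t')$.* By (5.10), we may assume that $p<3$.

First let $\sigma\le1/b$. Then $s_\ell=O_D(tc^2/b)=o(1)$, and (5.12) gives $\mathcal Lu_\ell'\le\eta w_\ell/80$. By Step 3,

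$$3u_\ell'\le\big(\tfrac43+\tfrac32+\tfrac1{80}\big)\eta w_\ell,\qquad\text{so}\qquad u_\ell'\le0.95\,\eta w_\ell .$$

For large $t$ this implies $c'\le c_+(t')-2$. On the other hand, $G(y')\preceq I$ gives $h'\le(1+c')(1+1/a')\le c'+2$. Hence $h'\le c_+(t')$.

Now let $\sigma>1/b$. Then $s_a,s_D\ge tb$, and (5.5) gives $|\alpha|+|\beta|=O_D(c/b)$. Since $c^2/b=o(\mu)$, the three numbers $h$, $h'$ and $h(1+2\beta-\alpha)$ agree up to $o(\mu)$. So do $c_+(t)$ and $c_+(t')$.

If the gate is inactive, then $h\le c\le c_+(t)$, so $h'\le c_+(t')+o(\mu)$. If it is active, then (5.7) and Step 3 give

$$h'=c'+v+o(\mu)\le c_+(t')+6\mu+o(\mu).$$

In both cases $h'\le h_+(t')$. $\square$

### 5.4 Proof of the Lower Bound

*Proof of Theorem 5.1.* The singularity degree is $d$ by Proposition 3.1. Choose $t_*\ge1$ so that Lemma 5.4 holds for $t\ge t_*$, and so that

$$\operatorname{err}(y)\ge\Lambda-1\ge\frac1{3t}\qquad\text{for }y\in\mathcal V,\ t\ge t_*/2 .\tag{5.13}$$

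This is possible by (3.1) and Lemma 3.2, since $f\ge T_1\ge0.49$ on $\mathcal V$. Put $\varepsilon_d=1/(3t_*)$.

For large $t_0\ge t_*$, let $y^0_j=t_0^{2^j-1}$ for $j\le D$, and let $a=b^2/c$. Then $y^0\in\mathcal V$ and the gate is inactive. Since $f(1,\dots,1)<1$, Lemma 3.2 gives $\theta(y^0)-\theta^*\le1/t_0$. By (2.1), every $y$ with $\theta(y)\le\theta(y^0)$ has

$$\operatorname{err}(y)\le\sqrt{2/t_0}\le\varepsilon_d$$

once $t_0$ is large. This proves (ii), and it shows that $\operatorname{err}(y^0)\to0$ as $t_0\to\infty$.

Now consider a run as in (i). Suppose that $y^k\in\mathcal V$ and $t_k\ge t_*$. By Lemma 5.4, $y^{k+1}\in\mathcal V$ and $t_{k+1}\ge t_*/2$. Then (5.13) and $e_{k+1}\le\varepsilon_d$ give $t_{k+1}\ge t_*$. By induction, Lemma 5.4 applies at every step.

Define

$$\Psi=(a/b)^\iota,\qquad \iota=\frac{2^\ell-1}{2(2^D-2^\ell)}\le1 .$$

On $\mathcal V$, the ratio $a/b=b/h$ is within a factor $2$ of $t^{2^D-2^\ell}$. Hence

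$$\tfrac12\,t^{(2^\ell-1)/2}\le\Psi\le4\sqrt c .$$

By (5.9), $\Psi_{k+1}\le\Psi_k(1+5/\sqrt{c_k})\le\Psi_k+20$. With (5.13) we conclude that

$$e_k\ge\frac1{3t_k}\ge\tfrac13\,(2\Psi_0+40k)^{-2/(2^\ell-1)} .$$

Finally, $2/(2^\ell-1)\le2^{2-\ell}=2^{d_0-d}$. $\square$

**Remark 5.5.** The difficulty in Theorem 5.1 is that $\sigma_k$ may be arbitrarily small. For the common rule that $\sigma_k$ is at least a fixed multiple of $\|F(y^k)\|$, there is a short argument that also allows a line search. The steps are then bounded, so $\|y^k\|=O(k)$. The $2\times2$ minors in (3.1) give $y_{j-1}^2\le e_k(1+e_k+2^jy_j)$ at $y=y^k$. By induction on $j$, we get $y_D=\Omega(e_k^{1-2^D})$ for small $e_k$. Thus $e_k=\Omega(k^{-1/(2^D-1)})$.

### 5.5 A Matching Upper Bound

The next result combines Theorem 2.2 with a standard descent argument, in the spirit of [5]. We include it to show that the exponent in Theorem 5.1 has the right order.

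**Proposition 5.6.** Consider any instance with $\operatorname{sd}(\mathcal F)\le d$, where $d\ge3$. Every unit-step run with $\sigma_k=2\|\mathcal A\|^2$ has $\theta(y^k)$ nonincreasing and $e_k=O(k^{-1/(2^{d+2}-2)})$.

*Proof.* Let $M=\|\mathcal A\|^2$, $N=2^d$, $F_k=F(y^k)$ and $\Gamma_k=\theta(y^k)-\theta^*$. The map $F$ is $M$-Lipschitz, and $2MI\preceq J+\sigma_kI\preceq3MI$. Therefore

$$\Gamma_k-\Gamma_{k+1}\ge\tfrac32M\|\Delta^k\|^2\ge\tfrac12\|F_k\|\,\|\Delta^k\|\ge\frac{\|F_k\|^2}{6M}.\tag{5.14}$$

We may assume that all $\Gamma_k>0$. By (2.1), the matrices $X(y^k)$ are bounded. The function $\psi$ is Lipschitz on bounded sets and is at most $\theta^*$ on $\mathcal F$. So (2.1) and Theorem 2.2 give a constant $C$ with

$$\Gamma_k\le C\|F_k\|^{1/N}+\|y^k\|\,\|F_k\| .\tag{5.15}$$

Choose $B\ge\max\{(2C)^N,\|y^0\|\Gamma_0^{N-1}\}$. We show by induction that $\|y^k\|\le B\Gamma_k^{1-N}$. If this holds for $k$, then (5.15) gives $\|F_k\|\ge\Gamma_k^N/(2B)$. By (5.14) and $N-1\ge4$,

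$$\|\Delta^k\|\le4B\,\Gamma_k^{-N}(\Gamma_k-\Gamma_{k+1})\le B\big(\Gamma_{k+1}^{1-N}-\Gamma_k^{1-N}\big).$$

This completes the induction.

Now (5.14) gives $\Gamma_{k+1}\le\Gamma_k-\Gamma_k^{2N}/(24MB^2)$. Hence $\Gamma_k^{1-2N}$ grows at least linearly in $k$. The claim follows from $e_k\le\sqrt{2\Gamma_k}$. $\square$

**Corollary 5.7.** Let $d\ge d_0$, and consider unit-step runs with $\theta(y^k)\le\theta(y^0)$ for all $k$. For every instance of singularity degree $d$ and every starting point, some such run reaches error $\varepsilon$ in $O(\varepsilon^{-2^{d+2}})$ iterations. For some instance of singularity degree $d$ and some starting point, every such run needs $\Omega(\varepsilon^{-2^{d-d_0}})$ iterations.

*Proof.* Combine Proposition 5.6 and Theorem 5.1. $\square$

## 6 Conclusions

In the worst case, tuning the regularization cannot replace facial reduction in the semismooth Newton method of [6]. Linear convergence can be impossible already for singularity degree two. For large singularity degree, the best unit-step descent rule improves the worst-case exponent of a constant parameter by at most an absolute factor. In contrast, **FR** removes every constraint of our instances, after which one projection onto a face gives $X^*$.

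Three questions remain open. We do not know whether suitable parameters always give linear convergence for singularity degree one. We have not extended Theorem 5.1 to arbitrary step lengths, although Theorem 4.1 allows them. Finally, the best constant factor in the exponent $2^{-d}$ is unknown.

## References

[1] Y. Arjevani, O. Shamir, and R. Shiff, *Oracle complexity of second-order methods for smooth convex optimization*, Math. Program., 178 (2019), pp. 327–360.

[2] J. Borwein and H. Wolkowicz, *Regularizing the abstract convex program*, J. Math. Anal. Appl., 83 (1981), pp. 495–530.

[3] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization*, arXiv:1709.07180, 2017.

[4] C. Ding, F. Feng, and X. Li, *Semismooth Newton methods for degenerate polyhedral projection*, arXiv:2607.12551, 2026.

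[5] D. Drusvyatskiy, G. Li, and H. Wolkowicz, *A note on alternating projections for ill-posed semidefinite feasibility problems*, Math. Program., 162 (2017), pp. 537–548.

[6] H. Im, W. L. Jung, D. Torregrosa-Belén, and H. Wolkowicz, *Projection, degeneracy, and singularity degree for spectrahedra*, arXiv:2407.06408, 2024.

[7] S. Kang and H. Yang, *Afterimage slow regions in first-order methods for linear conic programming*, arXiv:2609.09449, 2026.

[8] J. Malick, *A dual approach to semidefinite least-squares problems*, SIAM J. Matrix Anal. Appl., 26 (2004), pp. 272–284.

[9] Yu. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program., 108 (2006), pp. 177–205.

[10] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, 2006.

[11] H. Ochiai, Y. Sekiguchi, and H. Waki, *Analytic formulas for alternating projection sequences for the positive semidefinite cone and an application to convergence analysis*, J. Math. Anal. Appl., 544 (2025), Paper No. 129070.

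[12] H. Qi and D. Sun, *A quadratically convergent Newton method for computing the nearest correlation matrix*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 360–385.

[13] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim., 10 (2000), pp. 1228–1248.
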